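# On a Runge phenomenon in shrinking horizon move-blocking predictive control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies Shrinking horizon Blocking Predictive Control (SBPC) with a constant number $N$ of free moves, whose blocks are spread anew over the remaining time at every step. Farooqi, Fagiano and Colaneri suggest this variant, without analysis, in Remark 1 of [1]. We show that its success depends on the blocking pattern, even in the absence of disturbances.

For smooth feedback linearizable plants and costs strongly convex in the input, a short final approach with unsaturated input is stable if the zeros of an explicit Mellin transform have positive real part, and unstable if one has negative real part (Theorem 1). These zeros depend only on the pattern and on the relative degrees. For relative degree $r$, a suitably graded pattern of $r$ blocks is stable (Proposition 1). Equal blocks instead have a sharp threshold as $r\to\infty$, at $N\sim r^2/z_*$, where $z_*\in(5/2,4)$ is a universal constant (Theorem 2).

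## 2 Motivating application: stopping a train with a constant number of moves

In the application of [1], a train with bounded input must come to rest at a station at a given time $t_f$. Take the simplest model, $\ddot e=u$, where $e$ is the position relative to the station, and let $\tau=t_f-t$. Suppose that the controller plans two moves, each held for a time $\tau/2$, and re-plans continuously. The terminal constraint determines both moves, and the first one is
$$u=-4e/\tau^2-3\dot e/\tau .$$
The closed-loop solutions are
$$e=\tau^2(\alpha+\beta\log\tau),\qquad u=2\alpha+3\beta+2\beta\log\tau .$$
Here $\beta=0$ only if the two planned moves coincide. In all other cases the input leaves every bounded interval. The problem thus becomes infeasible before arrival, although the model is exact and the initial plan would have reached the station.

If the input is the jerk, three equal blocks give $u=-27e/\tau^3-18\dot e/\tau^2-11\ddot e/(2\tau)$. In closed loop,
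$$u=\alpha+\beta\,\tau^{-1/4}\cos\Big(\tfrac{\sqrt{23}}4\log\tau+\varphi\Big),$$
which again diverges. With four equal blocks, or with three blocks of suitable lengths, the input stays bounded. The results below explain these observations.

## 3 Problem abstraction and re-gridded SBPC approach

Consider a plant $\dot x=f(x,u)$ with input $u\in U\subset\mathbb R^m$, a target state $x_f$ and a stage cost $\ell(x,u)$. There are no disturbances, and the terminal condition is the only state constraint.

**Assumption 1.** Near $x_f$ there are coordinates $x=(y_i^{(k)})$, $1\le i\le m$, $0\le k<r_i$, with $r_1\ge\dots\ge r_m\ge1$, in which
$$y_i^{(r_i)}=w_i(x,u),\qquad w(x,u)=w^0(x)+B(x)u,$$
and $B(x_f)$ is invertible. The functions $w^0,B,\ell$ are smooth, $U$ is compact and convex with nonempty interior, and $\ell_{uu}(x_f,u)$ is positive definite on $U$. □

This is the normal form of input-affine plants that are linearizable by static feedback. It covers every controllable linear plant with independent inputs, the relative degrees $r_i$ being its controllability indices.

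A *pattern* is a sequence $0=\theta_0<\theta_1<\dots<\theta_N=1$ with $N\ge r_1$. At time $t$, with $\tau=t_f-t$, we consider the Finite Horizon Optimal Control Problem (FHOCP)
$$
\begin{aligned}
&\min_{v\in U^N}\ \int_t^{t_f}\ell(\hat x,\hat u)\,dt'\\
&\text{subject to}\quad \hat u=v_j\ \text{ on }[t+\tau\theta_{j-1},\,t+\tau\theta_j),\quad j=1,\dots,N,\\
&\qquad\qquad\quad\ \dot{\hat x}=f(\hat x,\hat u),\quad \hat x(t)=x(t),\quad \hat x(t_f)=x_f .
\end{aligned}\tag{1}
$$
Let $T_s=t_f/k_f$ be the sampling period. Fix an integer $\bar K\le k_f$, large enough for the rounded boundaries below to be strictly increasing.

**Algorithm 1.** *Re-gridded SBPC strategy*

1. When $K\ge\bar K$ samples remain, replace each $\theta_j$, $0<j<N$, by a multiple of $1/K$ at distance at most $N/K$ from it. Compute a global minimizer of (1).
2. If $K>\bar K$, apply $v_1$ for one period and return to step 1.
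3. If $K=\bar K$, apply the whole plan. □

By $T_s=0$ we mean continuous re-planning: $u(t)$ is the first move of (1) for all $t<t_f$.

It is well known that a fixed blocking pattern invalidates the usual feasibility argument, because the tail of the previous plan is no longer admissible [3]. Existing guarantees avoid the difficulty. They shift or adapt the pattern [1, 3, 5], require a transferable parametrization [2], split existing blocks [6, 7], or add constraints [4]. We know of no earlier criterion for the re-gridded scheme itself.

Two ingredients of our analysis have classical precedents. Gains in powers of $1/\tau$, and the resulting Euler equations, are standard in terminal guidance [8]. The need for order $r^2$ equispaced points to control a polynomial of degree $r$ is the quantitative form of Runge's phenomenon [9, 10]. Those results concern the conditioning of one approximation problem, and they do not decide the stability of a feedback loop.

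### 3.1 Exponents of a pattern

Fix an order $r\le N$. Call a function on $[0,1]$ *blocked* if it is constant on each block $(\theta_{j-1},\theta_j)$. Given $w\in L^2(0,1)$, let $w^b$ be the blocked function of least $L^2$ norm with the same moments of orders $0,\dots,r-1$. It exists because a nonzero polynomial of degree less than $r$ cannot have zero mean on $r$ blocks.

The first value of $w^b$ is linear in these moments. Hence there is a unique polynomial $F$ of degree at most $r$, with $F(0)=1$, such that
$$w^b\big|_{(0,\theta_1)}=-\int_0^1F'(\theta)\,w(\theta)\,d\theta .\tag{2}$$
The functions $w^b$ are exactly the block averages $(\bar g_1,\dots,\bar g_N)$ of polynomials $g$ of degree less than $r$. Inserting them in (2) and summing by parts shows that $F$ is characterized by
$$F(0)=1,\qquad F(1)=0,\qquad \sum_{j=1}^{N-1}F(\theta_j)(\bar g_{j+1}-\bar g_j)=0\quad(\deg g<r).\tag{3}$$
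In particular, $F(\theta)=\prod_{j=1}^r(1-\theta/\theta_j)$ when $N=r$.

Write $G(\sigma)=F(1-\sigma)=\sum_{j=1}^rg_j\sigma^j$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The Mellin transform of $G$ extends to the rational function
$$M(p)=\int_0^1G(\sigma)\sigma^{p-1}d\sigma=\sum_{j=1}^r\frac{g_j}{p+j}=\frac1p\sum_{j=0}^r\frac{F^{(j)}(0)}{(p+1)_j}.\tag{4}$$

**Definition 1.** The *exponents* of order $r$ are the $r-1$ roots of the monic polynomial $P_r(p)=(p+1)_rM(p)$. The pattern is *stable* for order $r$ if they all have positive real part, and *unstable* if one of them has negative real part. □

By (4), the sum of the exponents is
$$S=-F'(0)-r(r+1)/2 .\tag{5}$$

## 4 Re-gridded SBPC approach: convergence properties

Fix $\bar u\in\operatorname{int}U$. Let $\mathcal R(\tau,\eta)$ be the set of states that can be steered to $x_f$ in time $\tau$ by a measurable input that stays within $\eta$ of $\bar u$. For small $\tau,\eta>0$ this set has nonempty interior.

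**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose that the pattern is stable for each of the orders $r_1,\dots,r_m$. For every $\varepsilon>0$ there are $\delta>0$ and $K_*$ with the following property. If $t_f\le\delta$ and $x(0)\in\mathcal R(t_f,\delta)$, then the FHOCP remains feasible, all planned moves stay within $\varepsilon$ of $\bar u$, and $x(t_f)=x_f$. This holds for $T_s=0$ and whenever $k_f\ge\bar K\ge K_*$.*

*(b) Suppose that the pattern is unstable for some $r_i$. There is $\varepsilon>0$ such that, for every $t_f\le\varepsilon$ and almost every $x(0)\in\mathcal R(t_f,\varepsilon)$, we have $x(t_1)\notin\mathcal R(t_f-t_1,\varepsilon)$ at some $t_1<t_f$. This holds for $T_s=0$ and, with $t_1$ and $\bar K$ fixed, for all sufficiently small $T_s$.*

*(c) Suppose that the pattern is unstable and $r_1=\dots=r_m=N$. For every small enough $t_f$ and almost every feasible $x(0)$, feasibility is lost by some time $t_1<t_f$, whatever the cost. This holds for $T_s=0$ and, with $t_1$ and $\bar K$ fixed, for all sufficiently small $T_s$.*

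**Proof.** *Rescaling.* Let $\pi_i$ be the polynomial of degree less than $r_i$ whose derivatives at $0$ are the corresponding components of $x_f$. For $\tau>0$, define coordinates $\xi$ by
$$y_i^{(r_i-1-k)}=\pi_i^{(r_i-1-k)}(-\tau)+(-\tau)^{k+1}\xi_{i,k},\qquad 0\le k<r_i .$$
In the time $s=-\log\tau$, the plant becomes
$$\frac{d\tau}{ds}=-\tau,\qquad \frac{d\xi_{i,k}}{ds}=(k+1)\xi_{i,k}-\xi_{i,k-1},\qquad \xi_{i,-1}:=w_i(x,u).\tag{6}$$
On a trajectory that arrives at $x_f$, Taylor's formula gives
$$\xi_{i,k}=\int_0^1\frac{\theta^k}{k!}\,y_i^{(r_i)}(t+\tau\theta)\,d\theta .\tag{7}$$
Put $\bar\xi_{i,k}=w_i(x_f,\bar u)/(k+1)!$. By (7),
$$x\in\mathcal R(\tau,\eta)\ \Longrightarrow\ \|\xi-\bar\xi\|\le C(\tau+\eta).\tag{8}$$

For a plan $v$, solve $d\hat x/d\theta=\tau f(\hat x,\hat u)$ backwards from $\hat x(1)=x_f$. Let $\Xi(\tau,v)$ be the resulting right side of (7), and let $J(\tau,v)=\int_0^1\ell(\hat x,\hat u)\,d\theta$. Problem (1) amounts to minimizing $J(\tau,v)$ over $U^N$ subject to $\Xi(\tau,v)=\xi$. Both functions are smooth in $\tau$, $v$ and the pattern, also at $\tau=0$. Moreover, $\Xi(0,\cdot)$ is affine and onto, and
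$$J(0,v)=\sum_j(\theta_j-\theta_{j-1})\,\ell(x_f,v_j).$$

*The feedback law.* At $(\tau,\xi)=(0,\bar\xi)$, the constraints with $k=0$ force the mean of the plan to be $\bar u$. By Jensen's inequality, the constant plan $\bar u$ is the unique minimizer. The constraint Jacobian is onto, so nearby problems have feasible plans close to this one. By compactness of $U^N$, their global minimizers are close to it too.

The Karush–Kuhn–Tucker matrix is nonsingular, since at $\tau=0$ the constraint is affine and the cost Hessian is positive definite. By the implicit function theorem, the minimizer is unique and smooth in $(\tau,\xi)$ and the pattern, near the given values.

For $T_s=0$, system (6) is therefore smooth and autonomous near $(0,\bar\xi)$. As $\bar u$ varies, these points form an open piece $\mathcal E$ of an $m$-dimensional subspace, and they are all equilibria.

*Linearization.* The first-order response to an increment $\delta\xi$ is found as follows. The blocked function $\delta w=B(x_f)\delta v$ minimizes $\int\delta w^TR\,\delta w$, where $R=B^{-T}\ell_{uu}B^{-1}$ at $(x_f,\bar u)$, subject to having the moments $\delta\xi$.

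Choose a lower triangular $L$ with $L^TRL=I$, and substitute $\delta w=L\tilde w$ and $\delta\xi_{i,k}=\sum_{j\le i}L_{ij}\tilde\xi_{j,k}$. Since the $r_i$ are nonincreasing, this substitution is well defined and invertible. It preserves the form of (6) and decouples the channels. By (2), channel $i$ has the feedback
$$\tilde\xi_{i,-1}=-\sum_{k<r_i}F^{(k+1)}(0)\,\tilde\xi_{i,k},$$
with $F$ of order $r_i$. For a mode $\tau^p=e^{-ps}$, the transfer function from $\tilde\xi_{i,-1}$ to $\tilde\xi_{i,k}$ is $1/(p+1)_{k+1}$. By (4), the characteristic polynomial of the channel is $pP_{r_i}(p)$.

The eigenvalues of the closed-loop Jacobian $A$ are thus $-1$ (from $\tau$), $0$ repeated $m$ times, and the negatives of the exponents.

*Part (a).* We use the Lyapunov–Malkin argument with an additive perturbation $d(s)$. Write the deviation from $(0,\bar\xi)$ as $\alpha+\beta$, with $\alpha$ along $\mathcal E$ and $\beta$ in the stable subspace of $A$. The vector field vanishes on $\mathcal E$, so it equals $A\beta+O((\|\alpha\|+\|\beta\|)\|\beta\|)$. In a small neighborhood and a suitable norm,
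$$\frac{d\|\beta\|}{ds}\le-c\|\beta\|+C\|d\|,\qquad \Big\|\frac{d\alpha}{ds}\Big\|\le C\|\beta\|+C\|d\|,$$
with $c>0$. Integrating, the deviation is at most a constant times the sum of its initial value and $\int\|d\|\,ds$. If this sum is small, the solution never leaves the neighborhood.

For $T_s=0$ we have $d=0$. For $T_s>0$, the step with $K$ remaining samples lasts $O(1/K)$ in the time $s$. Holding the input and rounding the pattern give $\|d\|=O(1/K)$ on this step. Hence $\int\|d\|\,ds=O(1/\bar K)$ up to the last re-planning, uniformly in $k_f$.

Together with (8), this proves feasibility and the bound on the moves. Arrival follows from the boundedness of $\xi$ if $T_s=0$, and from step 3 of the algorithm otherwise.

*Part (b).* Let $A_0$ be the $\xi$-block of $A$. Split the space into the spectral subspaces $E_+\ne\{0\}$ and $E_-$ of its eigenvalues with positive and nonpositive real parts. Choose norms in which the growth rate is at least $3c>0$ on $E_+$ and at most $c$ on $E_-$.

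Let $\mathcal K$ be a small closed ball around $\bar\xi$. For small $\tau$, the Jacobian in $\xi$ is close to $A_0$ throughout $\mathcal K$. The difference $D$ of two solutions that remain in $\mathcal K$ then solves a linear equation whose matrix is close to $A_0$. If $\|D_+\|>\|D_-\|$ initially, this inequality persists and $\|D_+\|$ grows exponentially, contradicting boundedness.

The initial states whose solutions remain in $\mathcal K$ therefore lie on a Lipschitz graph over $E_-$, which has measure zero. Choose $\varepsilon$ so that (8) places $\mathcal R(\tau,\varepsilon)$ inside $\mathcal K$ for all $\tau\le\varepsilon$. This proves (b) for $T_s=0$. The sampled solutions converge to the continuous one on bounded intervals of $s$, which gives the rest.

*Part (c).* Now $\Xi(0,\cdot)$ is an affine bijection. Take a closed ball $\mathcal K$ whose interior contains $\Xi(0,U^N)$. For small $\tau$, the constraint alone determines the plan, through an inverse map that is $C^1$-close to the affine one near $\mathcal K$. The argument of part (b) applies to the feedback defined by this inverse. Almost every solution leaves $\mathcal K$ in finite time $s$, and so leaves the feasible set $\Xi(\tau,U^N)$. The sampled case follows as before. ■

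Theorem 1 reduces the question to a property of the pattern, except when the leftmost exponent is purely imaginary. The cost weights, the drift and the sampling rate cannot repair an unstable pattern in the fast-sampling limit. The block lengths can.

**Proposition 1.** *For any distinct positive numbers $p_1,\dots,p_{r-1}$, exactly one pattern with $N=r$ blocks has these exponents of order $r$.*

**Proof.** Write $G(\sigma)=\sigma\gamma(\sigma)$ with $\deg\gamma\le r-1$. The $r-1$ homogeneous conditions $\int_0^1\sigma^{p_j}\gamma\,d\sigma=0$ have a nonzero solution. The functions $\sigma^{p_j}$ form a Chebyshev system on $(0,1)$, so every nonzero solution changes sign $r-1$ times there. It therefore has degree exactly $r-1$, which makes it unique up to a factor. Its zeros are the numbers $1-\theta_j$, $0<j<r$, of the required pattern. ■

**Remark 1.** The choice $p_j=j$ places the block boundaries at the Radau quadrature nodes. For $r=2$ and any block lengths $l_1,\dots,l_N$, formula (3) gives the single exponent
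$$\frac{3(1-l_1)}{1-\sum_jl_j^3}-2 .$$
A pattern is thus stable for order two exactly when $3l_1<1+2\sum_jl_j^3$.

## 5 Equal blocks: threshold and properties

From now on $\theta_j=j/N$, $N\ge r\ge2$, and $z=r^2/N$. Define $a_0(z)=1$ and
$$a_j(z)=\int_{\substack{t_1,\dots,t_j\ge0\\ t_1+\dots+t_j\le z}}\ \prod_{l=1}^j\frac{1-e^{-t_l}}{t_l}\,dt,\qquad \Phi_z(q)=\sum_{j\ge0}\frac{(-1)^ja_j(z)}{q^j}.$$
Since $a_j\le z^j/j!$, the series converges for all $q\neq0$.

**Theorem 2.** *There is a smallest $z_*>0$ for which $\Phi_{z_*}$ has a zero on the imaginary axis, and $5/2<z_*<4$. For every $\varepsilon\in(0,1)$ there are $r_0$ and $\delta>0$ such that, for all $N\ge r\ge r_0$:*

*(a) if $N\ge(1+\varepsilon)r^2/z_*$, then $N$ equal blocks are stable for order $r$;*

*(b) if $N\le(1-\varepsilon)r^2/z_*$, then they are unstable, and some exponent has real part at most $-\delta r$.*

*Moreover, for every $r$ and every $N$ with $r\le N\le r^2/6$, some exponent has real part at most $-r/30$.*

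The proof takes Sections 5.1 to 5.4. We let $N$ decrease from infinity and determine where the first exponent crosses the imaginary axis.

### 5.1 Explicit kernel and sum of the exponents

The kernel $F$ is a Hahn polynomial times a linear factor. We verify the formula directly.

**Lemma 1.** *With $c_k=\prod_{l=0}^{k-1}(r^2-l^2)/k!^2$,*
$$F(\theta)=\sum_{k=0}^r(-1)^kc_k\frac{(N\theta)_k}{(N)_k}.\tag{9}$$
*With $\phi_0=0$ and $\phi_k=\frac Nk\big(1-(N-k)_k/(N)_k\big)$,*
$$S=\sum_{k=1}^r(\phi_k+\phi_{k-1})-\frac{r(r+1)}2 .\tag{10}$$
*If $z\ge1$, then $S\le r^2\big((1+\log z)/z-1/2\big)$.*

**Proof.** We use the Chu–Vandermonde identity
$$\sum_k\frac{(-r)_k(r)_k}{k!\,(b)_k}=\frac{(b-r)_r}{(b)_r},$$
noting that $(-r)_k(r)_k=(-1)^kk!^2c_k$. With $b=1$ it shows that the polynomial (9) vanishes at $\theta=1$. Binomial convolution gives
$$\sum_{l=1}^{N-1}(l)_k\binom{N-1-l}{j}=k!\binom{N+k-1}{k+j+1}=\binom{N-1}{j+1}\frac{k!\,(N)_k}{(j+2)_k}.$$
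Taking $b=j+2$, the polynomial (9) therefore satisfies
$$\sum_{l=1}^{N-1}F(l/N)\binom{N-1-l}{j}=0,\qquad 0\le j\le r-2.\tag{11}$$
For equal blocks, $\bar g_{l+1}-\bar g_l$ is a polynomial in $l$ of degree at most $r-2$. Hence (3) holds, and (9) is proved.

Put $Q_j(k)=(k-j+1)_{2j-1}$. Formula (9) and the Chu–Vandermonde identity give
$$-F'(0)=N\sum_{j\ge1}\frac{(-1)^{j-1}\,rQ_j(r)}{j\cdot j!\,(N)_j},\qquad \phi_k=N\sum_{j\ge1}\frac{(-1)^{j-1}Q_j(k)}{j!\,(N)_j}.$$
From $(k-j)Q_j(k)=(k+j-1)Q_j(k-1)$ we obtain
$$kQ_j(k)-(k-1)Q_j(k-1)=j\big(Q_j(k)+Q_j(k-1)\big).$$
Summing over $k=1,\dots,r$ and using (5) proves (10).

Finally,
$$\frac{(N-k)_k}{(N)_k}=\prod_{l=1}^k\Big(1-\frac{2l-1}{N+l-1}\Big)\ge\max\{0,\,1-k^2/N\},$$
so $\phi_k\le\min\{k,N/k\}$. The function $\min\{t,N/t\}$ is 1-Lipschitz, so the trapezoidal rule errs by at most $1/4$ on each unit interval. The sum in (10) is thus at most
$$2\int_0^r\min\{t,N/t\}\,dt+\frac r2=N(1+\log z)+\frac r2 .\qquad ■$$

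We use (9) to define $F$, $M$ and the exponents for all real $N\ge r$. As $N\to\infty$, $F$ tends to $F_\infty(\theta)=\sum_k(-1)^kc_k\theta^k$. By (11), this polynomial is orthogonal on $[0,1]$ to all polynomials of degree at most $r-2$. Its transform therefore vanishes at $1,\dots,r-1$, which gives
$$M_\infty(p)=\frac{(p-1)\cdots(p-r+1)}{(p+1)\cdots(p+r)},\qquad g_k^\infty=\operatorname*{Res}_{p=-k}M_\infty=(-1)^{r-k}\frac{k\,c_k}{r}.\tag{12}$$

Formula (9) says that $F(\theta)$ is the mean of $F_\infty$ under the Beta distribution with parameters $N\theta$ and $N(1-\theta)$. This is a classical link between Jacobi and Hahn polynomials (see e.g. [11]). Exchanging the two parameters gives
$$G(\sigma)=\sum_{k=1}^rg_k^\infty\frac{(N\sigma)_k}{(N)_k}.\tag{13}$$

### 5.2 Exponents of size comparable to $r^2$

Let $\lambda_{k,j}\ge0$ be the coefficient of $u^k$ in $(-\log(1-u))^j$. Expanding $(1-u)^{-t}$, and evaluating the generating functions at $u=1/2$, we get
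$$\frac{(t)_k}{k!}=\sum_{j\le k}\lambda_{k,j}\frac{t^j}{j!},\qquad \sum_j\lambda_{k,j}\le\frac{2^k}{1-\log2},\qquad \frac{|(t)_k|}{k!}\le2^{k+|t|}.\tag{14}$$
Termwise integration over the simplex gives $a_j(z)=\sum_k(-1)^{k-j}\lambda_{k,j}z^k/k!$. Hence
$$\Phi_z(q)=\sum_k\frac{(-z)^k}{k!}\sum_{j\le k}\lambda_{k,j}\,q^{-j}.\tag{15}$$

**Lemma 2.** *Let $r\to\infty$ with $r^2/N\to z\in[0,\infty)$, and put $p=r^2/\zeta$. Locally uniformly in $\zeta\in\mathbb C$, the function $pM(p)$ converges to $\Phi_z(z/\zeta)$ if $z>0$, and to $e^{-\zeta}$ if $z=0$. All these functions equal $1$ at $\zeta=0$. For $z>0$, we also have $S/r^2\to a_1(z)/z-1/2$.*

**Proof.** By (4), (9) and (14),
$$pM(p)=\sum_{j\le k\le r}(-1)^k\,k!\,c_k\,\lambda_{k,j}\,\frac{N^j}{(N)_k\,(p+1)_j}.$$
The $(k,j)$ term tends to $(-1)^k\lambda_{k,j}z^{k-j}\zeta^j/k!$. For $r\ge2|\zeta|$, its modulus is at most $\lambda_{k,j}(r^2/N)^{k-j}|2\zeta|^j/k!$. Dominated convergence applies by (14), and (15) identifies the limit. The last claim follows by differentiating at $\zeta=0$ and using (5). ■

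The ratio $a_1(z)/z$ is decreasing. With $\gamma_E$ denoting Euler's constant,
$$a_1(4)=\gamma_E+\log4+\int_4^\infty\frac{e^{-t}}t\,dt<1.97 .\tag{16}$$
The limit of $S/r^2$ is thus negative for all $z\ge4$, and also for $z$ slightly below $4$.

**Lemma 3.** *Let $0<z\le4$.*

*(i) The zeros of $\Phi_z$ with $\operatorname{Re}q\le0$ lie in a compact subset of $\mathbb C\setminus\{0\}$ that does not depend on $z$.*

*(ii) If $z\le5/2$, there is no imaginary zero.*

*(iii) Every imaginary zero is simple and moves with $\operatorname{Re}(dq/dz)<0$.*

**Proof.** The inner sum in (15) is the coefficient of $u^k$ in $q/(q+\log(1-u))$. Let $q\neq0$ and $|\operatorname{Im}q|<\pi$. As a function of $u$, this expression has a simple pole at $1-e^{-q}$ and a cut along $[1,\infty)$, and it vanishes at infinity. Deform Cauchy's integral for the coefficient onto the pole and the cut, put $u=1+e^\nu$ on the cut, and sum over $k$. With $h(\nu)=1/(1+e^\nu)$, the result is
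$$\frac{\Phi_z(q)}q=\frac{\exp\big(-z/(1-e^{-q})\big)}{e^q-1}+I(z,q),\qquad I(z,q)=\int_{\mathbb R}\frac{(1-h)e^{-zh}}{(\nu+q)^2+\pi^2}\,d\nu .\tag{17}$$

(i) For small $q$ with $\operatorname{Re}q\le0$ we have $\operatorname{Re}\,(1-e^{-q})^{-1}\le1/2$. The first term of (17) then has modulus at least $e^{-2}/|e^q-1|$, while $I$ is bounded. For large $q$, $\Phi_z$ is uniformly close to $1$.

(ii) By conjugate symmetry it suffices to consider a zero $q=\mathrm i\omega$ with $\omega>0$. The definition of $a_j$ gives $0<a_{j+2}\le a_1^2a_j$. Therefore
$$\operatorname{Im}\Phi_z(\mathrm i\omega)=a_1/\omega-a_3/\omega^3+\cdots$$
is positive for $\omega>a_1$. By (16) we must have $\omega<2$, so (17) applies. With $\kappa=\frac12\cot(\omega/2)>0$, the zero satisfies
$$e^{-z/2}\,e^{\mathrm iz\kappa}=2\sin(\omega/2)\,e^{\mathrm i(\omega-\pi)/2}\,I .\tag{18}$$

The argument of $(\nu+\mathrm i\omega)^2+\pi^2$ has modulus at most $\arcsin(\omega/\pi)\le\omega/2$. Also $\operatorname{Im}I\le0$, because $(1-h)e^{-zh}$ increases with $\nu$. Hence $\arg I\in[-\omega/2,0]$, and the right side of (18) has its argument in $[-\pi/2,0)$. It follows that $z\kappa\ge3\pi/2$, and so
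$$\kappa\ge\frac{3\pi}8>1,\qquad \omega\le\frac1\kappa\le\frac{2z}{3\pi}<0.85 .\tag{19}$$

Since $h(\nu)+h(-\nu)=1$, we have $\int(1-h)(\nu^2+\pi^2)^{-1}d\nu=1/2$. Thus $|I|\le\frac12(1-\omega^2/\pi^2)^{-1}$. If $z\le5/2$, then $\omega<0.531$, and the right side of (18) has modulus less than $0.28$. This is impossible, because $e^{-5/4}>0.28$.

(iii) Near the zero, $\Phi_z/q=I\,(1+e^H)$, where
$$H=-\frac{z}{1-e^{-q}}-\log\big((e^q-1)I\big).$$
At $q=\mathrm i\omega$ the partial derivatives are
$$H_z=-\tfrac12+\mathrm i\kappa-\frac{I_z}I,\qquad H_q=-z\big(\kappa^2+\tfrac14\big)-\tfrac12+\mathrm i\kappa-\frac{I_q}I .$$

Write $I=\int(1+\eta)^{-1}d\mu$, with
$$d\mu=\frac{(1-h)e^{-zh}}{\nu^2+\pi^2}\,d\nu,\qquad \eta=\frac{2\mathrm i\omega\nu-\omega^2}{\nu^2+\pi^2}.$$
By (19), $|\eta|\le\omega/\pi+\omega^2/\pi^2<0.35$. Hence $(1+\eta)^{-1}$ has modulus at most $1/0.65$ and real part at least $1/1.35$. The ratio of these two bounds is less than $2.1$.

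The factor $e^{-zh}$ decreases with $h$. By Chebyshev's integral inequality, the $\mu$-mean of $h$ is at most its value for $z=0$. That value is at most $2/\pi^2$, because $\int h(1-h)\,d\nu=1$. Consequently
$$\Big|\frac{I_z}I\Big|\le\frac{4.2}{\pi^2}<\frac12,\qquad \Big|\frac{I_q}I\Big|\le2.1\,\sup_\nu\frac{2\sqrt{\nu^2+\omega^2}}{\nu^2+\pi^2-\omega^2}\le\frac{2.1}{\sqrt{\pi^2-2\omega^2}}<1 .$$
Since $\kappa>1$ and $z\kappa^2>3\pi/2$, both $H_z$ and $H_q$ have negative real part and positive imaginary part. The zero is therefore simple, and $dq/dz=-H_z/H_q$ has negative real part. ■

### 5.3 Exponents of smaller size

Lemma 2 says nothing about exponents of size $o(r^2)$. The next lemma shows that they cannot cross the imaginary axis.

**Lemma 4.** *There are $\delta_1>0$ and $r'$ such that, for $r\ge r'$ and all real $N\ge r^2/4$, the function $M$ has no imaginary zero with $|p|\le\delta_1r^2$.*

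**Proof.** Below, $r$ is large and $C$ denotes absolute constants. By (9) and (12)–(14), for complex $t$,
$$|F(t/N)|\le C\,2^{|t|},\qquad |G(t/N)|\le C\,2^{|t|}/r .\tag{20}$$

*Comparison with $M_\infty$.* For a polynomial $g$ and an integer $N$, the Abel–Plana formula [12, Ch. 8] reads
$$\int_0^Ng-\sum_{l=1}^{N-1}g(l)=\mathcal B[g]+\mathcal B[g(N-\cdot)],\qquad \mathcal B[g]=\frac{g(0)}2+\int_0^\infty\frac{g(\mathrm it)-g(-\mathrm it)}{\mathrm i\,(e^{2\pi t}-1)}\,dt .$$
Define
$$E(p)=\frac1N\,\mathcal B\big[F(t/N)(1-t/N)^{p-1}\big].$$
For $|p|\le r^2$, the function in brackets is bounded by $C$ on the unit disc. On the imaginary axis it is bounded by $C2^{|t|}e^{5|t|}$, because $|\log(1-t/N)|\le|t|/N$ there. Since $5+\log2<2\pi$, the function $E$ is analytic on this disc of values of $p$, with $|E|\le C/r^2$.

Apply the formula to $g(t)=G(t/N)(t/N)^{j-1}$, where $1\le j\le r-1$. The sum vanishes by (11), so
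$$M(j)-E(j)=N^{-j}\,\mathcal B\big[G(t/N)\,t^{j-1}\big].$$
Both sides are rational in $N$, so this identity also holds for real $N$. By (20), its right side has modulus at most $C(j-1)!/(rN^j)$. On the other hand, (12) gives
$$\frac1{|M_\infty'(j)|}=\frac{(r+j)!}{(r-1-j)!\,j!\,(j-1)!}\le\frac{r^{2j+1}}{j!\,(j-1)!}.$$

It follows that the only possible poles of
$$\rho=(M-E)/M_\infty$$
in $|p|\le r^2$ are simple ones at $j=1,\dots,r-1$, with residues $|\beta_j|\le C4^j/j!$.

On the circle $|p|=r^2$, the function $pM$ is bounded by the proof of Lemma 2, the function $pE$ is bounded, and $|pM_\infty|\ge((r-1)/(r+1))^r\ge1/9$. By the maximum principle, $\rho-\sum_j\beta_j/(p-j)$ is bounded by $C$ in the whole disc. Let $\rho^\circ$ be its value at $0$. Schwarz's lemma gives
$$|\rho(p)-\rho^\circ|\le C\Big(\frac1{1+|p|}+\frac{|p|}{r^2}\Big)\qquad\text{for }\operatorname{Re}p\le\tfrac12,\ |p|\le r^2 .\tag{21}$$

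*Passage to the limit.* Suppose that the lemma is false. Then there are a sequence $r\to\infty$, values of $N$, and imaginary zeros $p_r=o(r^2)$ of $M$. On the imaginary axis $|M_\infty(p)|=1/|p+r|$, so
$$|\rho(p_r)|\le C|p_r+r|/r^2\to0 .$$
Along a subsequence, $r^2/N\to z\in[0,4]$, the numbers $\rho^\circ$ converge, and $\rho$ converges locally uniformly on $\operatorname{Re}p<1/2$ to a bounded analytic function $\rho_*$. By (21), $\rho_*$ either vanishes at a point of the imaginary axis or tends to $0$ at infinity. We compute $\rho_*$ and exclude both possibilities.

Comparing residues gives $\rho(-j)=g_j/g_j^\infty$ for $1\le j\le r$. By (12)–(14) and dominated convergence,
$$\rho_*(-j)=\sum_{k\ge j}(-z)^{k-j}\lambda_{k,j}\frac{(j-1)!}{(k-1)!}.$$
For $z>0$ this equals
$$\frac{(j-1)!}{z^{j-1}}\,\frac1{2\pi\mathrm i}\oint e^{zs}\log^j(1+1/s)\,ds=\frac{j!}{z^j}\operatorname*{Res}_{t=0}\Big[t^{j-1}\exp\frac{z}{e^t-1}\Big].$$
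Here the contour is a large circle, and we integrated by parts and substituted $t=\log(1+1/s)$. Define $b_k$ by
$$\exp\Big(z\Big(\frac1{e^t-1}-\frac1t+\frac12\Big)\Big)=\sum_{k\ge0}b_kt^k=1+\frac{z}{12}t+\frac{z^2}{288}t^2+\cdots .$$
Evaluating the residue shows that
$$\rho_*(p)=e^{-z/2}\sum_{k\ge0}\frac{b_kz^k}{(1-p)_k}\tag{22}$$
at all negative integers $p$. The same is trivially true for $z=0$.

Both sides of (22) are bounded and analytic in $\operatorname{Re}p<0$, and the negative integers violate the Blaschke condition there. Hence (22) holds for all $\operatorname{Re}p\le0$. In particular, $\rho_*$ tends to $e^{-z/2}\neq0$ at infinity.

Now let $p$ be imaginary. In the sum (22), the term $k=0$ is $1$, the term $k=1$ has nonnegative real part, and the term $k=2$ has modulus at most $z^4/576\le4/9$. The numbers $|b_k|$ are bounded by the Taylor coefficients of $\exp\big(4/t-2\cot(t/2)\big)$. Evaluating this function at $t=\pi$ gives
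$$\sum_{k\ge3}|b_k|\pi^k\le e^{4/\pi}-1-\frac\pi3-\frac{\pi^2}{18}<1 .$$
The terms with $k\ge3$ thus contribute at most $\max_{k\ge3}(4/\pi)^k/k!<0.35$. The sum has real part greater than $1/5$, which is the required contradiction. ■

### 5.4 The threshold

**Proof of Theorem 2.** The last assertion follows from Lemma 1, since $(1+\log z)/z-1/2<-1/30$ for $z\ge6$ and there are fewer than $r$ exponents.

Let $z_*$ be the infimum of the values $z\in(0,4]$ for which $\Phi_z$ has an imaginary zero, with $z_*=4$ if there are none. By Lemma 3(i) and (ii), the set of these values is compact, and $z_*>5/2$.

(a) Fix $z'<z_*$. We claim that, for large $r$, no real $N\ge r^2/z'$ gives an imaginary exponent. Otherwise, Lemma 4 yields a sequence of imaginary zeros with $|p_r|\ge\delta_1r^2$. Along a subsequence, $r^2/p_r$ converges to an imaginary number and $r^2/N\to z\le z'$. The limit function of Lemma 2 vanishes at that number. This is impossible for $z=0$, and for $z>0$ it contradicts the definition of $z_*$.

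The exponents depend continuously on $1/N$. By (12), they equal $1,\dots,r-1$ at $1/N=0$. They therefore remain in the open right half-plane for all $N\ge r^2/z'$, which proves (a).

Stability implies $S>0$. Lemma 2 and (16) now force $z_*<4$. Hence $z_*$ is indeed the smallest value for which an imaginary zero exists.

(b) Consider the number of zeros of $\Phi_z$ in the open left half-plane. By Lemma 3(i), (iii) and Rouché's theorem, it is nondecreasing on $(0,4]$, and it increases just after $z_*$. It is therefore positive on $(z_*,4]$.

If (b) fails, there is a sequence $r\to\infty$ with $r^2/N\ge z_*/(1-\varepsilon)$ along which all exponents have real part at least $-o(r)$. By the last assertion of the theorem, we may assume that $r^2/N\to z\in(z_*,6]$.

If $z\ge4$, Lemma 2 and (16) give $S\le-cr^2$ with $c>0$, a contradiction. If $z<4$, let $q$ be a zero of $\Phi_z$ with $\operatorname{Re}q<0$. Lemma 2 and Hurwitz's theorem give exponents $p_r$ with $p_r/N\to q$, again a contradiction. ■

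Theorems 1 and 2 show that, under Assumption 1 and for large $r_1$, the number of equal blocks needed for a stable final approach is asymptotic to $r_1^2/z_*$. The smaller relative degrees impose nothing further: those above $r_0$ are covered by Theorem 2(a), and those below it by the limit (12). Below the threshold the instability is severe. For an unconstrained chain of integrators with cost $u^2$, the state contains a mode $\tau^{p+1}$, so for large $r$ the state itself diverges as the arrival time approaches.

**Remark 2.** A rough evaluation of (18) suggests $z_*\approx3.1$, but only the bounds in Theorem 2 are proved. Small orders can be treated exactly.

- For $r=2$, the exponent is $(N-2)/(N+1)$, so equal blocks are stable exactly when $N\ge3$.
- For $r=3$, the exponents solve $(N+1)(N+2)p^2-(3N^2-9N-10)p+2N^2+12=0$, so they are stable exactly when $N\ge4$.
- For $r=4$, formula (10) gives $S<0$ for $N=4,5,6$.

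### 5.5 Loss of feasibility under input bounds

When $N>r$, Theorem 1(b) leaves open whether the optimizer can remain feasible by saturating some moves. For integrator chains we exclude this for $N$ up to about $r^2/(2\log r)$.

**Proposition 2.** *Let $y^{(r)}=u$, $U=[-1,1]$, $\ell=u^2$ and $T_s=0$, with $N\ge r$ equal blocks and any $t_f$. Suppose that*
$$\Delta:=\frac{r(r+1)}2-N\Big(1+\sum_{j=1}^{r-1}\frac1j\Big)>0 .$$
*Among the initially feasible states, the fraction by volume that remains feasible throughout $[0,t]$ is at most $(1-t/t_f)^\Delta$.*

**Proof.** In the coordinates $\xi$, problem (1) is a strictly convex quadratic program that does not depend on $\tau$. It is feasible on a polytope $Z$, and its solution is continuous and piecewise affine there [13]. The closed-loop field in (6) is thus Lipschitz, with divergence $r(r+1)/2-\partial v_1/\partial\xi_0$.

For almost every $\xi\in Z$, the set of saturated moves is locally constant and at least $r$ moves are free. The increments of the free moves form the least-norm solution of the $r$ moment equations. By Jacobi's formula (see [14]), this solution is a convex combination of the solutions supported on $r$ of the free blocks, with weights proportional to the squared minors.

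A set of $r$ blocks that omits the first one contributes $0$ to $\partial v_1/\partial\xi_0$. Any other set contributes $\psi(0)$, where $\psi$ has degree less than $r$, integral $1$ on the first block, and integral $0$ on the other $r-1$ blocks. The polynomial $\psi$ has a zero in each of the latter blocks, so its $j$-th zero is at least $j/N$. Since $1-\sigma/j\ge(1-\sigma)^{1/j}$ on $[0,1]$,
$$\frac1{\psi(0)}\ge\frac1N\int_0^1\prod_{j=1}^{r-1}\Big(1-\frac\sigma j\Big)d\sigma\ge\frac1N\Big(1+\sum_{j=1}^{r-1}\frac1j\Big)^{-1}.$$

The divergence is therefore at least $\Delta$ almost everywhere. By Liouville's formula, the flow multiplies the volume of the surviving set by at least $(t_f/\tau)^\Delta$. Its image lies in $Z$, which proves the claim. ■
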